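# On the Amount of Anonymity Left in a Network with Community Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker holds an anonymized network, a correlated public network, and the community label of every user. Cullina, Singhal, Kiyavash and Mittal bounded from below the attacker's uncertainty about users who are isolated in the intersection of the two networks. Later work studied which users can be identified, but not how well the others are hidden.

We show that this uncertainty is governed by one submodular function of the intersection graph. For every stochastic block model with edge probabilities at most $1/2$, we prove a non-asymptotic formula that holds for all groups of users at once. When the intersection graph has bounded expected degrees, we prove a converse and an achievability bound for the individual uncertainty of almost every user. The two bounds agree except at jumps of a monotone function. In the logarithmic regime of the original converse, we determine the uncertainty of a user of any fixed intersection degree.

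## 1. Introduction

A user who cannot be named with certainty may still be poorly protected. An attacker who narrows the search to three records has learned almost everything, while one left with a million candidates has learned little. A privacy guarantee should therefore say how many bits of each identity remain unknown.

Cullina, Singhal, Kiyavash and Mittal [5] gave such a guarantee. Take a block model with $C$ equal communities and edge probabilities $a\log n/n$ inside communities and $b\log n/n$ between them. Sample its edges at rates $s_1$ and $s_2$ to obtain a public graph $G_1$ and a sensitive graph $G_2$. Put $\tau=(a+(C-1)b)s_1s_2/C$. Their main theorem states that, for $0<x<1-\tau$, at least $n^x/2$ users keep at least $(x-o(1))\log_2 n$ bits of uncertainty. These users are isolated vertices of the intersection graph $H=G_1\cap G_2$. The theorem gives no upper bound and does not cover any other user.

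**Contributions.** We ask how many bits an arbitrary user keeps. Let $m_v$ be the size of the community of $v$, and let $p_e$ be the probability of the edge $e$ before sampling. Define

$$\delta(U)=\sum_{v\in U}\log_n m_v-\sum_{e\in H[U]}\log_n\frac1{p_e},\qquad d(S)=\min_{U\supseteq S}\delta(U)-\min_U\delta(U).$$

Our answer is that a set $S$ of users keeps about $d(S)\log_2 n$ bits.

- Theorem 1 proves this for all sets $S$ at once, with an error of $O(n+\mathbb E|H|)$ bits. The number and sizes of the communities and the sampling rates are arbitrary. Du's theorem on the recoverable fraction in Erdős–Rényi graphs [7] follows, for general block models and with explicit error terms (Corollary 1).
- Theorem 2 is the main result. For bounded expected degrees in $H$, it proves the formula for almost every *single* user, up to an arbitrarily small shift of the vertex costs. This needs an error of $o(\log n)$ bits.
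- Theorem 3 treats growing degrees, including the regime of [5]. With communities of size $n^{1-\beta}$, edge probabilities $n^{-\alpha}$ and mean intersection degree $\tau\log n$, a user of degree $k$ in $H$ keeps $(1-\beta-\tau-k\alpha)_+\log_2 n$ bits to first order. The case $k=0$ shows that the bounds of [5] are exact.
- Corollaries 2–4 evaluate the formula. They locate the region where communities are exactly recoverable while almost every user keeps $(1-o(1))\log_2 n$ bits. They also exhibit intermediate levels of anonymity.

Section 2 defines the block model, Section 3 reviews earlier work, and Section 4 describes the attacker. Section 5 proves the three theorems. Sections 6 and 7 apply them to fixed and growing numbers of communities, and Section 8 concludes.

## 2. The Stochastic Block Model

The set $V=[n]$ is partitioned into communities, and $m_v$ is the size of the one containing $v$. Each pair $e$ is an edge independently with probability $p_e\in(0,1/2]$, which depends only on the communities of its ends. All parameters may depend on $n$.

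The *planted partition model* has $C\ge2$ communities of equal size, with $p_e=p$ inside communities and $p_e=q$ between them. Hajek, Wu and Xu [10] proved the following. If $C$ is fixed, $p=a\log n/n$, $q=b\log n/n$ and $\sqrt a-\sqrt b>\sqrt C$, then the communities can be recovered exactly with probability $1-o(1)$.

## 3. Related Work

### 3.1 Network Deanonymization

The converse and achievability bounds of [5] for exact matching differ by a factor of two. Rácz and Sridhar [13] closed this gap for two communities, and Yang and Chung [17] for several. Cullina, Kiyavash, Mittal and Poor [4] introduced the $k$-core estimator for almost exact matching. Gaudio, Rácz and Sridhar [9] analyzed it in block models.

Wu, Xu and Yu [16] located the partial recovery threshold of sparse Erdős–Rényi graphs up to a constant factor. Ganassali, Massoulié and Lelarge [8] proved a converse at constant degree by permuting tree components. Ding and Du [6] found the sharp threshold for $p=n^{-\alpha+o(1)}$ in terms of the densest subgraph of $H$.

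The closest result is due to Du [7]. In that model he determines the optimal fraction of matched vertices for all but countably many $\alpha$, using the maximizer of $\alpha|H[U]|-|U|$. He motivates this with a heuristic formula for the partition function of the posterior, and the case $S=V$ of Theorem 1 is a rigorous form of that heuristic. Vassaux [15] extends the achievability side to inhomogeneous models. He also proves a converse when the underlying graph has bounded average degree.

These results decide whether a vertex can be matched. They do not distinguish a vertex hidden among $\log n$ candidates from one hidden among $\sqrt n$ or $n$. To our knowledge, Theorems 2 and 3 are the first to determine this exponent.

### 3.2 Borrowed Tools

The decomposition of vertex pairs into orbits is standard [3, 6, 16]. The level-set integral in Lemma 4 is the Lovász extension [12]. The function $d$ has the form of Hrushovski's dimension function [11], and our pattern count is modeled on the extension counts of Shelah and Spencer [14]. Exchanging the truth with a posterior sample is the Nishimori identity. Lemma 5 adapts the arguments of [4, 9] to our parameters.

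## 4. System Model

### 4.1 Preliminaries

We identify a graph with its edge set and write $H[U]$ for an induced subgraph. Distances and balls refer to $H$. Logarithms without a base are natural, and $x_+=\max(x,0)$. "Whp" means with probability $1-o(1)$, and $o(\cdot)$ for random quantities is meant in probability. Permutations act on pairs in the natural way. We write $\pi_S$ for the restriction of $\pi$ to $S$, and $\operatorname{Fix}\sigma$ for the set of fixed points of $\sigma$.

### 4.2 Generative Model for Correlated Graphs

Each edge of the block model is placed in $G_1$ with probability $s_1\in(0,1]$ and, independently, in $G_2$ with probability $s_2\in(0,1]$. Let $A_e$ and $B_e$ be the edge indicators of $G_1$ and $G_2$. Put

$$H=G_1\cap G_2,\qquad r_e=p_es_1s_2,\qquad \mu=\sum_e r_e=\mathbb E|H|,\qquad M=n+\mu .$$

### 4.3 Attack Model

As in [5], the attacker knows the community labels in both graphs, as well as the parameters. The anonymizing permutation $\pi$ is therefore taken uniformly from the group $\Gamma$ of community-preserving permutations. The attacker sees $Y=(G_1,\pi(G_2))$. Let $B'$ be the edge indicator of $\pi(G_2)$, so that $B'_{\pi e}=B_e$.

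The *uncertainty* of a set $S$ is

$$h(S)=-\log_n\mathbb P(\pi_S\mid Y),$$

where the posterior is evaluated at the true value. We write $h(v)$ for $h(\{v\})$. The mean of $h(S)\log_2n$ is the conditional entropy of $\pi_S$ given $Y$, in bits.

The number $n^{h(v)}$ measures how long a candidate list must be. The values of posterior probability at least $n^{-x}$ form a list of length at most $n^x$, which contains $\pi(v)$ whenever $h(v)\le x$. Conversely, let a list $\mathcal L$ and an event $\mathcal F$ be determined by $Y$. Conditioning on $Y$ gives

$$\mathbb P\big(\mathcal F,\ |\mathcal L|\le n^x,\ \pi(v)\in\mathcal L,\ h(v)\ge x+\varepsilon\big)\le n^{-\varepsilon}\,\mathbb P(\mathcal F).\tag{1}$$

We compare the posterior with simpler scores through the following fact.

**Lemma 1.** *For finite random variables $X,Z$ and any function $Q(x\mid Z)\ge0$,*

$$\mathbb E\,\frac{Q(X\mid Z)}{\mathbb P(X\mid Z)}\le\mathbb E\sum_xQ(x\mid Z).$$

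*If $Q$ is a conditional distribution, then $Q(X\mid Z)\le e^n\,\mathbb P(X\mid Z)$ with probability at least $1-e^{-n}$.*

*Proof.* Given $Z$, the mean of the ratio is the sum of $Q(x\mid Z)$ over the support of the posterior. The second claim is Markov's inequality. ∎

## 5. Conditions for Anonymity

### 5.1 The Cost Function

Put $\kappa_v=\log_nm_v\in[0,1]$ and $w_e=\log_n(1/p_e)>0$, and extend both additively to sets. For real $t$ define

$$\delta_t(U)=\kappa(U)+t|U|-w(H[U]),\qquad F_t(S)=\min_{U\supseteq S}\delta_t(U),\qquad d_t(S)=F_t(S)-F_t(\emptyset).$$

We omit the subscript when $t=0$. The function $\delta_t$ is submodular:

$$\delta_t(X\cup X')+\delta_t(X\cap X')\le\delta_t(X)+\delta_t(X').$$

Hence it has a largest minimizer $U_t$. For $T\subseteq V\setminus U_t$, put $\gamma_t(T)=\delta_t(T\cup U_t)-\delta_t(U_t)$.

The function $\gamma_t$ is nonnegative and additive over the components of $H[T]$. It satisfies $d_t(S)\le\gamma_t(T)$ whenever $S\subseteq T\cup U_t$. In particular $d_t(v)\le(\kappa_v+t)_+$, and $d_t(v)=0$ on $U_t$. Submodularity also gives $d_t(S)\le\sum_{v\in S}d_t(v)$.

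**Lemma 2.**

*(a) Let $t<t'$. For every $S$ there is a set $T$ with $S\setminus U_t\subseteq T\subseteq V\setminus U_t$ and*

$$\gamma_t(T)+(t'-t)|T|\le d_{t'}(S).$$

*In particular, $d_t\le d_{t'}$ and $U_{t'}\subseteq U_t$.*

*(b) For $t>0$ and every $X$, $\ \delta(X)-F(\emptyset)\ge t|U_t\setminus X|$.*

*(c) Let $t<t'\le1$ and $R=\lceil2/(t'-t)\rceil$. If the vertices of $S$ are at pairwise distance more than $2R$, then $d_{t'}(S)\ge\sum_{v\in S}d_t(v)$.*

*Proof.* (a) Let $X\supseteq S$ attain $F_{t'}(S)$, and put $T=X\setminus U_t$. By submodularity,

$$\gamma_t(T)\le\delta_t(X)-\delta_t(X\cap U_t)=\delta_{t'}(X)-\delta_{t'}(X\cap U_t)-(t'-t)|T|\le d_{t'}(S)-(t'-t)|T|.$$

Taking $S=U_{t'}$ forces $T=\emptyset$, which gives the inclusion.

(b) Submodularity and the minimality of $\delta_t(U_t)$ give $\delta_t(X\cup U_t)\le\delta_t(X)$. Hence $F(\emptyset)\le\delta(X\cup U_t)\le\delta(X)-t|U_t\setminus X|$.

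(c) Take $T$ from (a), and let $T'$ be a component of $H[T]$ containing $j$ vertices of $S$. If $j\le1$, then $\gamma_t(T')\ge\sum_{v\in S\cap T'}d_t(v)$. If $j\ge2$, each of the $j$ vertices starts a path of $R$ vertices in $T'$, and these paths are disjoint. Then $(t'-t)|T'|\ge2j\ge\sum_{v\in S\cap T'}d_t(v)$. Sum over the components. ∎

### 5.2 Groups of Users

The next lemma bounds the posterior from above. The one after it supplies the lower bound.

**Lemma 3.** *With probability at least $1-(2/e)^n$, every $S\subseteq V$ satisfies*

$$\mathbb P(\pi\mid Y,\pi_S)\le e^{2M}n^{F(S)-\delta(V)}.$$

*Proof.* Fix $U$. Let $\mathbb Q$ be the modified model in which $A_e$ and $B_e$ are independent, with unchanged marginals, for every $e\not\subseteq U$. Under $\mathbb Q$, the law of $Y$ given $\pi$ depends only on $\pi_U$. So given $(Y,\pi_U)$, the permutation $\pi$ is uniform over the $N_U$ extensions of $\pi_U$. Applying $j!\ge m^je^{-m}$ in each community gives $N_U\ge e^{-n}n^{\kappa(V\setminus U)}$.

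The ratio $\mathbb P(\pi,Y)/\mathbb Q(\pi,Y)$ is a product over the pairs $e\not\subseteq U$. The factor of $e$ is $1/p_e$ if $A_e=B_e=1$, and is at most $1$ if $A_e\ne B_e$. If $A_e=B_e=0$, it is

$$1+\frac{r_e(1-p_e)}{(1-p_es_1)(1-p_es_2)}\le1+2r_e .$$

Therefore

$$\mathbb P(\pi\mid Y,\pi_U)=\frac{\mathbb P(\pi,Y)}{\mathbb Q(\pi,Y)}\cdot\frac1{N_U}\cdot\frac{\mathbb Q(\pi_U,Y)}{\mathbb P(\pi_U,Y)}\le e^{n+2\mu}\,n^{\delta(U)-\delta(V)}\,\frac{\mathbb Q(\pi_U,Y)}{\mathbb P(\pi_U,Y)}.$$

The last ratio has mean at most $1$. With probability at least $1-(2/e)^n$, it is at most $e^n$ for all $U$. Finally, $\mathbb P(\pi\mid Y,\pi_S)\le\mathbb P(\pi\mid Y,\pi_U)$ for $U\supseteq S$, and we choose $U$ to attain $F(S)$. ∎

For $\rho,\sigma\in\Gamma$ define

$$W_\rho=\prod_e\Big(1+\frac{A_eB'_{\rho e}}{2p_e}\Big),\qquad \Phi(\sigma)=\frac{\delta(\operatorname{Fix}\sigma)+F(\operatorname{Fix}\sigma)}2 .$$

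The attacker can compute the score $W_\rho$ from $Y$.

**Lemma 4.** *With probability at least $1-2e^{-n}$,*

$$\sum_{\sigma\in\Gamma}\frac{W_{\pi\sigma}}{W_\pi}\,n^{\Phi(\sigma)}\le e^{4M}n^{\delta(V)}.$$

*Proof.* Fix $\sigma$ and put $X_e=A_eB_{\sigma e}/(2p_e)$. Let $O$ be an orbit of $\sigma$ on pairs. On $O$, the numbers $p_e$ and $r_e$ are constants $p_O$ and $r_O$. Write

$$\prod_{e\in O}(1+X_e)=Z_O+X_O,\qquad Z_O=\sum_{J\subsetneq O}\prod_{e\in J}X_e,\qquad X_O=(2p_O)^{-|O|}\mathbf 1\{O\subseteq H\}.$$

*Proper subsets of an orbit.* A proper subset $J$ splits into maximal runs $e,\sigma e,\dots,\sigma^{j-1}e$. Such a run involves the $j+1$ distinct pairs $e,\dots,\sigma^je$, and different runs involve disjoint sets of pairs. The product of the $X$'s along the run has mean

$$(2p_O)^{-j}(p_Os_1)\,r_O^{\,j-1}(p_Os_2)\le r_O2^{-j}.$$

Summing over the starting points and lengths of the runs gives $\mathbb EZ_O\le(1+r_O)^{|O|}$. Also $\mathbb EX_O=(s_1s_2/2)^{|O|}\le s_1s_2$.

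*A reweighted first moment.* Let $\ell_v$ be the length of the cycle of $\sigma$ through $v$, and put $x_v=1/\ell_v$. Call an orbit *antipodal* if its pairs join opposite points of an even cycle, and *regular* otherwise. There are at most $n/2$ antipodal orbits. A regular orbit containing $\{u,v\}$ has length $\operatorname{lcm}(\ell_u,\ell_v)$, so $1/|O|\le\min(x_u,x_v)$.

Set $c_O=p_O$ for regular orbits and $c_O=1$ for antipodal ones. Define

$$\Xi_\sigma=\prod_vm_v^{x_v-1}\prod_O(Z_O+c_OX_O).$$

The orbit factors are independent. A regular factor has mean at most $e^{2r_O|O|}$, and an antipodal factor has mean at most $2e^{r_O|O|}$. For a community of size $m$,

$$\sum_{\sigma\in S_m}m^{\#\text{cycles}(\sigma)-m}=\frac{m(m+1)\cdots(2m-1)}{m^m}\le2^m .$$

Hence $\mathbb E\sum_\sigma\Xi_\sigma\le2^{3n/2}e^{2\mu}\le e^{2M}$.

*Removing the weights.* Dropping $c_O$ changes a factor only if $O$ is regular and contained in $H$, and then by at most $1/p_O$. Thus

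$$\log_n\frac{W_{\pi\sigma}}{\Xi_\sigma}\le\sum_v\kappa_v(1-x_v)+\sum_{\{u,v\}\in H}w_{uv}\min(x_u,x_v)=\kappa(V)-\int_0^1\delta(\{v:x_v>y\})\,dy .$$

The level set equals $\operatorname{Fix}\sigma$ for $y\in[1/2,1)$, and contains $\operatorname{Fix}\sigma$ for smaller $y$. So the integral is at least $\Phi(\sigma)$.

Since $W_\pi\ge2^{-|H|}n^{w(H)}$, the sum in the lemma is at most $2^{|H|}n^{\delta(V)}\sum_\sigma\Xi_\sigma$. We have $\mathbb E2^{|H|}\le e^\mu$. By Markov's inequality, the bounds $2^{|H|}\le e^M$ and $\sum_\sigma\Xi_\sigma\le e^{3M}$ each fail with probability at most $e^{-n}$. ∎

**Theorem 1 (Groups).** *In every model of Section 4, with probability at least $1-4(2/e)^n$,*

$$|h(S)-d(S)|\le\frac{7M}{\log n}\qquad\text{for all }S\subseteq V.$$

*Proof.* Let $Q(\cdot\mid Y,\pi_S)$ be proportional to $W_\rho$ on $\{\rho\in\Gamma:\rho_S=\pi_S\}$. If $\operatorname{Fix}\sigma\supseteq S$, then $\Phi(\sigma)\ge F(S)$. Lemma 4 therefore gives, for all $S$,

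$$Q(\pi\mid Y,\pi_S)\ge e^{-4M}n^{F(S)-\delta(V)}.\tag{2}$$

Apply Lemma 1 with a union bound over $S$, and combine it with Lemma 3. With the stated probability, every $S$ satisfies

$$e^{-5M}\le\mathbb P(\pi\mid Y,\pi_S)\,n^{\delta(V)-F(S)}\le e^{2M}.$$

Now use $\mathbb P(\pi_S\mid Y)=\mathbb P(\pi\mid Y)/\mathbb P(\pi\mid Y,\pi_S)$. ∎

**Corollary 1.** *Each of the following holds with probability $1-O((2/e)^n)$, simultaneously for all $t>0$.*

*(a) Any given estimator $\hat\pi(Y)$ is correct on at most $8M/(t\log n)$ vertices outside $U_{-t}$.*

*(b) A sample $\pi'$ from the posterior is wrong on at most $28M/(t\log n)$ vertices of $U_t$.*

*Proof.* (a) For fixed $S$, the probability that $\hat\pi_S=\pi_S$ and $\mathbb P(\pi_S\mid Y)\le e^{-n}$ is at most $e^{-n}$. By a union bound, the set $S$ on which $\hat\pi$ is correct has $h(S)\le n/\log n$. Theorem 1 gives $d(S)\le8M/\log n$, and Lemma 2(a) gives $d(S)\ge t|S\setminus U_{-t}|$.

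(b) Let $Q(\cdot\mid Y)$ be proportional to $W_\rho$ on $\Gamma$, and put

$$\mathcal A=\{\rho:\mathbb P(\rho\mid Y)\le e^{6M}Q(\rho\mid Y)\},\qquad\mathcal B=\Big\{\pi\sigma:\delta(\operatorname{Fix}\sigma)>F(\emptyset)+\frac{28M}{\log n}\Big\}.$$

The following statements hold outside an event of probability $O((2/e)^n)$. By (2) and Lemma 3, $\pi\in\mathcal A$. Since $\mathcal A$ depends only on $Y$, and $(Y,\pi')$ has the law of $(Y,\pi)$, also $\pi'\in\mathcal A$. Lemmas 1 and 3 give $Q(\pi\mid Y)\le e^{3M}n^{F(\emptyset)-\delta(V)}$. For $\pi\sigma\in\mathcal B$ we have $\Phi(\sigma)\ge F(\emptyset)+14M/\log n$, so Lemma 4 gives $Q(\mathcal B\mid Y)\le e^{-7M}$.

The posterior mass of $\mathcal A\cap\mathcal B$ is then at most $e^{-M}$. Hence $\pi'\notin\mathcal B$ with the required probability. Apply Lemma 2(b) to the set on which $\pi'$ and $\pi$ agree. ∎

### 5.3 Single Users: Bounded Degrees

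The error in Theorem 1 is far larger than the uncertainty of one user. We obtain the converse for single users by applying Theorem 1 to many distant users together. For achievability, we extend a posterior sample from $U_t$ to the user in question.

**Theorem 2 (Single users).** *Suppose that every vertex has expected degree at most $\Lambda$ in $H$, where $\Lambda$ is fixed. For every fixed $\varepsilon\in(0,1)$, the expected number of vertices $v$ that violate*

$$d_{-\varepsilon}(v)-\varepsilon\ \le\ h(v)\ \le\ d_\varepsilon(v)+\varepsilon$$

*is $o(n)$.*

The degree assumption concerns only $H$. The graphs $G_1$ and $G_2$ may have polynomial degrees.

*Proof.* We have $M=O(n)$. Counting paths shows that a ball of radius $R$ has expected size at most $\sum_{j\le R}\Lambda^j$.

**Converse.** Apply Lemma 1 to $\pi_S$, with $Q$ the product of the posterior marginals. By a union bound, whp $h(S)\le\sum_{v\in S}h(v)+n/\log n$ for all $S$. Let $R=\lceil2/\varepsilon\rceil$. By Lemma 2(c) and Theorem 1, whp every $S$ with pairwise distances more than $2R$ satisfies

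$$\sum_{v\in S}\big(d_{-\varepsilon}(v)-h(v)\big)\le\frac{8M}{\log n}.\tag{3}$$

Discard the vertices whose ball of radius $2R$ has more than $\sqrt{\log n}$ vertices. Their expected number is $O(n/\sqrt{\log n})$. From the remaining violators of the lower bound, greedily select a set $S$ with pairwise distances more than $2R$. It contains at least a $1/\sqrt{\log n}$ fraction of them. By (3), $|S|\le8M/(\varepsilon\log n)$, so there are $O(n/\sqrt{\log n})$ such violators.

**Achievability.** Put $t=\varepsilon/2$ and fix an integer $L$.

*Step 1: a local score.* Consider a connected graph $J$ on at most $L$ vertices of $V$, together with a set $T$ such that $v\in T\subseteq V(J)$. Call $N=V(J)\setminus T$ the set of anchors. For $X\subseteq T$ put

$$\gamma^J(X)=\kappa(X)+t|X|-w(J[X\cup N]).$$

We call $(J,T)$ a *pattern* if $\gamma^J(X)\ge0$ for every $X\subseteq T$. For $\rho\in\Gamma$, a *$\rho$-copy* of the pattern is a community-preserving injection $\phi:V(J)\to V$ such that $\phi=\rho$ on $N$ and $A_e=B'_{\phi e}=1$ for all $e\in J$. Define

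$$Q_v^\rho(y)=\mathbf 1\{y=\rho(v)\}+\sum_{\text{patterns }(J,T)}n^{-\gamma^J(T)}\,\#\{\rho\text{-copies }\phi:\phi(v)=y\}.$$

This is a function of $(Y,\rho)$.

*Step 2: the total mass is bounded.* We claim that

$$\mathbb E\sum_yQ^\pi_v(y)\le c(L,\Lambda).\tag{4}$$

Fix a pattern and write $\psi=\pi^{-1}\phi$, which is the identity on $N$. Let $X=\{u\in T:\psi(u)\in V(J)\}$. For given $X$ there are at most $L^Ln^{\kappa(T\setminus X)}$ choices of $\psi$.

The conditions $A_e=B_{\psi e}=1$ for $e\in J$ are independent, except when $\psi e\in J$. Each such coincidence multiplies the probability by $1/p_e$, and it forces $e\in J[X\cup N]$. The probability of all the conditions is thus at most

$$n^{w(J[X\cup N])}\prod_{e\in J}(p_es_1)(p_es_2)=n^{w(J[X\cup N])-w(J)}\prod_{e\in J}r_e .$$

Multiply by the number of choices of $\psi$ and by $n^{-\gamma^J(T)}$. The exponent of $n$ becomes $-\gamma^J(X)-t|T\setminus X|\le0$. So each triple $(J,T,X)$ contributes at most $L^L\prod_{e\in J}r_e$.

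Each $J$ has at most $4^L$ choices of $(T,X)$. Each $J$ has a spanning tree, and each tree spans at most $2^{L^2}$ graphs. Adding leaves one at a time shows that the sum of $\prod r_e$ over the $j$-vertex trees containing $v$ is at most $(j-1)!\,\Lambda^{j-1}$. This proves (4).

Let $\pi'$ be a posterior sample. Since $(Y,\pi')$ has the law of $(Y,\pi)$, the bound (4) also holds for $Q_v^{\pi'}$. The posterior of $\pi(v)$ given $(Y,\pi')$ is its posterior given $Y$. Lemma 1 and Markov's inequality now show that, with probability $1-O(n^{-\varepsilon})$,

$$\mathbb P(\pi(v)\mid Y)\ge n^{-\varepsilon}Q_v^{\pi'}(\pi(v)).\tag{5}$$

*Step 3: the true value has a large score.* Let $R=\lceil4/\varepsilon\rceil$. Call $u$ an *error* if $u\in U_t$ and $\pi'(u)\ne\pi(u)$. Call $v$ *good* if its ball of radius $2R$ has at most $L$ vertices and no error lies within distance $R$ of $v$.

Let $v$ be good. If $v\in U_t$, then $Q_v^{\pi'}(\pi(v))\ge1$. Otherwise apply Lemma 2(a) with $S=\{v\}$ and $t'=\varepsilon$, and keep only the component containing $v$. This gives a connected set $T\ni v$ outside $U_t$ with

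$$\gamma_t(T)+\tfrac\varepsilon2|T|\le d_\varepsilon(v)\le2 .$$

Let $J$ consist of $T$ and the edges of $H[T\cup U_t]$ that meet $T$. It lies within distance $R$ of $v$, and $\gamma^J(X)=\gamma_t(X)\ge0$ for $X\subseteq T$. So $(J,T)$ is a pattern. Its anchors lie in $U_t$ and are not errors, so $\pi_{V(J)}$ is a $\pi'$-copy.

In both cases $Q_v^{\pi'}(\pi(v))\ge n^{-d_\varepsilon(v)}$, and (5) gives the upper bound on $h(v)$.

*Step 4: most vertices are good.* The expected number of vertices whose ball of radius $2R$ has more than $L$ vertices is $O(n/L)$, with a constant independent of $L$. If an error $u$ is within distance $R$ of one of the remaining vertices, then the ball of radius $R$ around $u$ has at most $L$ vertices. So each error spoils at most $L$ remaining vertices. By Corollary 1(b), whp there are $O(n/\log n)$ errors. Let $n\to\infty$ and then $L\to\infty$. ∎

### 5.4 Single Users: Growing Degrees

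When the degrees of $H$ diverge, almost everyone is identified. The remaining users can hide only among one another, which lowers the cost of a vertex.

Consider the planted partition model with communities of size $m=n^{1-\beta+o(1)}$, where $0\le\beta<1$. A pair has *type* 1 if it lies inside a community, and type 2 otherwise. Write $p_1=p$ and $p_2=q$. Let $\lambda_i$ be the expected number of type-$i$ edges of $H$ at a vertex. In this subsection we assume that

$$p_i=n^{-\alpha_i+o(1)},\qquad\lambda=\lambda_1+\lambda_2\to\infty,\qquad\lambda/\log n\to\tau,$$

for constants $\alpha_1,\alpha_2>0$ and $\tau\ge0$.

Let $H_\rho=\{e:A_e=B'_{\rho e}=1\}$, so that $H_\pi=H$. The $k$-core of a graph is the largest vertex set inducing minimum degree at least $k$. Let $K$ be the $k$-core of $H$. From $Y$, choose $\hat\rho\in\Gamma$ to maximize the size of the $k$-core $\hat K$ of $H_{\hat\rho}$.

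**Lemma 5.** *For every sufficiently large fixed $k$, the following hold.*

*(a) With probability $1-O(n^{-\tau-1})$, $\hat K=K$ and $\hat\rho_K=\pi_K$.*

*(b) If $\tau>0$, there is a constant $k'$ such that, with probability $1-O(n^{-\tau-1})$, every vertex outside $K$ has degree less than $k'$.*

*(c) For any given $z\ne v$, whp $z$ lies in the $k$-core of $H-v$.*

*Proof.* (a) Suppose that $\sigma=\pi^{-1}\rho$ moves exactly a set $D$ of $j\ge1$ vertices of the $k$-core of $H_\rho$. There are at most $n^{2j}$ choices of $(D,\sigma_D)$. At least $kj/2$ edges of this core meet $D$. Each lies inside $D$, or joins $D$ to a fixed vertex, which is outside $D\cup\sigma(D)$.

Extend $\sigma_D$ by the identity outside $D\cup\sigma(D)$ to an injection $\psi$. Among the pairs in its domain that meet $D$, at most $j/2$ satisfy $\psi e=e$. So at least $(k-1)j/2$ of the other pairs satisfy $A_e=B_{\psi e}=1$.

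For fixed $(D,\sigma_D)$, these events have total probability at most $j\lambda\max(p,q)\le jn^{-c}$, where $c=\min(\alpha_1,\alpha_2)/2$. Each shares a pair with at most two others, so they split into three classes of independent events. Some class has at least $(k-1)j/6$ occurrences. For $k-1\ge6e$, Chernoff's bound shows that this has probability at most $3n^{-c(k-1)j/6}$. For large $k$ the union bound is $O(n^{-\tau-1})$.

Outside this event, every $\rho$ agrees with $\pi$ on the $k$-core of $H_\rho$. That core is therefore contained in $K$, and $\rho=\pi$ attains $K$.

(b) Fix an integer $L>(\tau+2)/\tau$, and put $k'=k+L$. Call a vertex *light* if its degree is less than $k'$. This has probability $n^{-\tau+o(1)}$, even if a bounded number of pairs at the vertex are ignored. Hence some vertex has $L$ light neighbors with probability at most $n\lambda^Ln^{-L\tau+o(1)}=O(n^{-\tau-1})$. Otherwise the vertices that are not light induce minimum degree at least $k$.

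(c) Fix $\eta>0$ and put $j=\lceil\eta n\rceil$. If the $(k+1)$-core misses $j$ vertices, then the first $j$ vertices removed in peeling meet at most $kj$ edges. A fixed $j$-set meets at least $\lambda j/2$ edges in expectation. Chernoff's bound and a union bound give probability at most $2^ne^{-\lambda j/16}=o(1)$. By symmetry, whp $z$ is in the $(k+1)$-core of $H$, and hence in the $k$-core of $H-v$. ∎

**Theorem 3 (Growing degrees).** *Fix integers $k_1,k_2\ge0$, and suppose that $\lambda_i\ge1$ whenever $k_i>0$. Let $\mathcal E$ be the event that $v$ has exactly $k_i$ edges of type $i$ in $H$, for $i=1,2$. Conditionally on $\mathcal E$,*

$$h(v)\longrightarrow(1-\beta-\tau-k_1\alpha_1-k_2\alpha_2)_+\quad\text{in probability}.$$

*Proof.* Put $x=1-\beta-\tau-k_1\alpha_1-k_2\alpha_2$, and fix $\varepsilon>0$. Take $k>k_1+k_2$ in Lemma 5. If $\tau=0$, call every vertex light. The event $\mathcal F=\{v\notin\hat K\}$ is determined by $Y$. The binomial formula and Lemma 5(a,b) give

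$$\mathbb P(\mathcal E)=n^{-\tau+o(1)},\qquad\mathbb P(\mathcal F)\le n^{-\tau+o(1)},\qquad\text{so}\qquad n^{-\varepsilon}\mathbb P(\mathcal F)=o(\mathbb P(\mathcal E)).\tag{6}$$

Given $\mathcal E$, the conclusions of Lemma 5(a,b) still hold whp, and so $\mathcal F$ occurs whp. Since $H-v$ is independent of the edges at $v$, part (c) shows that whp all neighbors of $v$ lie in $K$.

**Converse.** We may assume $x>0$. Call $u\ne v$ a *substitute* if it is in the community of $v$ and $H_{\pi\circ(v\,u)}$ has at least as many edges of each type as $H$. We first show that, given $\mathcal E$, whp there are at least $n^{x-\varepsilon}$ substitutes.

Condition on the neighborhood of $v$ in $H$. Let $I$ be the set of isolated vertices of $H$, other than $v$, in the community of $v$. Its expected size is $n^{1-\beta-\tau+o(1)}$. Two vertices are both isolated with $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, whp $|I|=n^{1-\beta-\tau+o(1)}$. If $k_1=k_2=0$, every vertex of $I$ is a substitute.

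Otherwise some $\alpha_i<1-\beta$, and $\lambda_i=O(\log n)$ forces $s_1s_2\to0$. A transposition is its own inverse, so the definition of a substitute is symmetric in $A$ and $B$. We may therefore assume $s_1\le1/2$. Given $H$, the pairs outside $H$ are independent, with

$$\mathbb P(A_e=1\mid H)\ge p_es_1(1-s_2),\qquad\mathbb P(B_e=1\mid H)\ge p_es_2/2 .$$

Reveal the sets $N_i$ of type-$i$ neighbors of $v$ in $G_1$. If $k_i>0$, then whp $|N_i|s_2\ge1/\log n$. This is immediate when $s_2\ge1/\log n$. For smaller $s_2$, it holds because $|N_i|-k_i$ is binomial with mean at least $(1-o(1))/s_2\to\infty$. Each vertex of $I$ lies in $N_1$ with probability $o(1)$, so whp $|I\setminus N_1|\ge|I|/2$.

A vertex $u\in I\setminus N_1$ is a substitute if it has at least $k_i$ $G_2$-neighbors in $N_i$ for both $i$. Indeed, the swap keeps every edge of $H$ away from $v$, and these neighbors replace the edges at $v$. These events involve disjoint sets of pairs for different $u$.

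To bound their probability, split $N_i$ into $k_i$ groups of size at least $|N_i|/(2k_i)$ whenever $k_i>0$. Each group contains a $G_2$-neighbor of $u$ with probability at least

$$1-\exp\big(-p_i/(4k_i\log n)\big)=n^{-\alpha_i+o(1)}.$$

So the number of substitutes dominates a binomial variable with mean $n^{x+o(1)}$, as required.

We now pass to the marginal of $\pi(v)$. Given $Y$, the likelihood of $\rho$ depends only on the numbers of edges of each type in $H_\rho$. It is nondecreasing in both numbers, because the law $(P_{ab})$ of $(A_e,B_e)$ satisfies $P_{11}P_{00}-P_{10}P_{01}=r_e(1-p_e)\ge0$.

Let $\mathcal A$ be the set of $\rho\in\Gamma$ for which at least $n^{x-\varepsilon}$ vertices $u$ in the community of $v$ satisfy $\mathbb P(\rho\circ(v\,u)\mid Y)\ge\mathbb P(\rho\mid Y)$. We have shown that $\pi\in\mathcal A$ whp given $\mathcal E$. For fixed $y$, the map $(\rho,u)\mapsto\rho\circ(v\,u)$ is injective on $\{\rho(v)=y\}$, since $u$ is the preimage of $y$. Hence

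$$\mathbb P(\pi\in\mathcal A,\ \pi(v)=y\mid Y)\le n^{-x+\varepsilon}.$$

At most $n^{x-2\varepsilon}$ values $y$ have posterior probability at least $n^{-x+2\varepsilon}$. It follows that

$$\mathbb P\big(\mathcal F,\ \pi\in\mathcal A,\ h(v)\le x-2\varepsilon\big)\le n^{-\varepsilon}\mathbb P(\mathcal F).$$

By (6), whp $h(v)>x-2\varepsilon$ given $\mathcal E$.

**Achievability.** Let $\mathcal L$ consist of those $y\notin\hat\rho(\hat K)$ in the community of $v$ with the following property. For each $i$, at least $k_i$ vertices $z\in\hat K$ with $\{v,z\}$ of type $i$ satisfy $A_{vz}=B'_{y\hat\rho(z)}=1$.

Given $\mathcal E$, whp $\pi(v)\in\mathcal L$. Moreover, whp every other member is $\pi(u)$ for a light vertex $u$ that has, for each $i$, $k_i$ witnesses $z\notin\{u,v\}$ of type $i$ with $A_{vz}=B_{uz}=1$. Given the neighborhood of $v$ in $H$, the expected number of type-$i$ witnesses for $u$ is at most

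$$(k_i+\lambda_i/s_2)\,p_is_2\le n^{-\alpha_i+o(1)}.$$

Different witnesses use disjoint pairs. The probability that $u$ is light is bounded using the remaining pairs at $u$, which are independent of these. So the expected number of such $u$ is at most $m\,n^{-k_1\alpha_1-k_2\alpha_2-\tau+o(1)}=n^{x+o(1)}$.

Thus whp $|\mathcal L|\le n^{x_++\varepsilon}$ given $\mathcal E$. By (1) and (6), whp $h(v)<x_++2\varepsilon$ given $\mathcal E$. ∎

The setting of [5, Theorem 1] is $\beta=0$, $\alpha_1=\alpha_2=1$ and $\tau<1$. There an isolated user keeps exactly $(1-\tau+o(1))\log_2n$ bits, and a user with one edge in $H$ keeps $o(\log n)$ bits. When the underlying graph is denser, each edge removes only a part of the user's anonymity.

## 6. Community Recovery

We now ask when communities can be recovered while almost everyone stays fully hidden. In this section $C$ is fixed, and

$$p=a\xi_n,\qquad q=b\xi_n,\qquad\xi_n=n^{-\alpha+o(1)},$$

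for constants $a,b>0$ and $0<\alpha\le1$. We assume that the mean degree of $H$ tends to $\lambda\in(0,\infty)$.

Then $\kappa_v=1+o(1)$ and $w_e=\alpha+o(1)$, and $H$ converges locally to the Poisson($\lambda$) Galton–Watson tree. By symmetry, the bounds of Theorem 2 hold whp for any given $v$. The squared degrees of $H$ sum to $O(n)$ whp, so a set spanning linearly many edges has linear size. We use two published results.

**Giant component** [2, Section 3]. Let $\zeta$ be the survival probability of the tree. The largest component of $H$ has $(\zeta+o(1))n$ vertices and $(\lambda\zeta(1-\zeta/2)+o(1))n$ edges, and all others have $o(n)$ vertices. For each $\eta>0$ there is $\eta'>0$ such that, whp, deleting any set of at most $\eta'n$ vertices leaves a component of size at least $(\zeta-\eta)n$.

**Densest subgraphs** [1, Theorem 1, applied to the finite graphs and to their limit]. Suppose that finite graphs $G$ converge locally and have bounded mean-square degree. Then

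$$|V(G)|^{-1}\max_U\big(|G[U]|-\theta|U|\big)$$

converges for each $\theta\ge0$, and its limit depends only on $\theta$ and the local limit. For the Poisson($\lambda$) tree, let $\theta^*(\lambda)$ be the supremum of the $\theta$ for which this limit is positive.

**Corollary 2.** *Let $\alpha=1$. Then $h(v)-\mathbf 1\{v\text{ is outside the largest component of }H\}\to0$ in probability.*

*Proof.* By local convergence, $v$ lies in a tree component of size at most $L$ with a limiting probability that tends to $1-\zeta$ as $L\to\infty$. In such a component, $d_{-\varepsilon}(v)\ge1-\varepsilon L-o(1)$ for $\varepsilon<1/L$. Also $d_\varepsilon(v)\le1+\varepsilon$. Theorem 2 settles the vertices outside the largest component, and hence the case $\lambda\le1$.

Let $\lambda>1$. Since $\lambda\zeta=-\log(1-\zeta)>\zeta/(1-\zeta/2)$, the giant component has linearly many more edges than vertices. For small $t_0>0$, its $\delta_{t_0}$-value is therefore at most $-\Omega(n)$. The part $U$ of $U_{t_0}$ inside the giant has no larger value, so $|U|\ge cn$ for some $c>0$.

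Fix $\eta<c$ and put $R=\lceil1/\eta'\rceil$. For some $1\le j\le R$, at most $\eta'n$ vertices are at distance exactly $j$ from $U$. Deleting them leaves a component of size at least $(\zeta-\eta)n$. This component lies in the giant and is too large to avoid $U$, so it lies within distance $R$ of $U$.

For $v$ in this component and $\varepsilon\le t_0$, adding a shortest path from $v$ to $U_\varepsilon\supseteq U$ shows that $d_\varepsilon(v)\le R\varepsilon+o(1)$. Apply Theorem 2, and let $\varepsilon\to0$ and then $\eta\to0$. ∎

**Corollary 3.** *Let $\alpha<1$.*

*(a) If $\alpha\theta^*(\lambda)<1$, then $h(v)\to1$ in probability.*

*(b) If $\alpha\theta^*(\lambda)>1$, then for each integer $j\ge0$, with probability bounded away from zero, $h(v)=(1-j\alpha)_++o(1)$.*

*(c) For each $\lambda$ and all but countably many $\alpha$, $\ h(v)-d(v)\to0$ in probability.*

*Proof.* (a) Take $\varepsilon>0$ with $(1-2\varepsilon)/\alpha>\max(\theta^*,1)$, and put $t=-2\varepsilon$. Fix $\theta$ strictly between $\theta^*$ and $(1-2\varepsilon)/\alpha$. Since $\delta_t(U_t)\le0$, we have $|H[U_t]|-\theta|U_t|\ge c|U_t|$ for some $c>0$. Hence $|U_t|=o(n)$.

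As in Step 4 of Theorem 2, whp the ball of radius $\lceil1/\varepsilon\rceil$ around $v$ avoids $U_t$. It is also a tree whp. Lemma 2(a) gives a connected set $T\ni v$ with $|T|\le1/\varepsilon$ and

$$d_{-\varepsilon}(v)\ge\gamma_t(T)=(1-2\varepsilon)|T|-\alpha(|T|-1)+o(1)\ge1-2\varepsilon-o(1).$$

Apply Theorem 2 and let $\varepsilon\to0$.

(b) Take $t_0>0$ with $(1+t_0)/\alpha<\theta^*$. The set $U_{t_0}$ of the graph $H-v$ spans linearly many edges whp, so it has linear size. With probability bounded away from zero, $v$ has exactly $j$ neighbors and all lie in this set.

For $|t|\le t_0$, these neighbors also lie in the set $U_t$ of $H-v$. So the minimum of $\delta_t$ over sets containing $v$, minus its minimum over sets avoiding $v$, equals $1+t-j\alpha+o(1)$. Thus $d_t(v)=(1+t-j\alpha)_++o(1)$, and Theorem 2 applies.

(c) Let $S$ contain each vertex independently with probability $\eta$. Define

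$$D(\theta,\eta)=\lim_{n\to\infty}\frac1n\Big[\max_U\big(|H[U]|-\theta|U|\big)-\max_{U\supseteq S}\big(|H[U]|-\theta|U|\big)\Big].$$

To see that the limit exists, glue a clique of fixed size greater than $2\theta+1$ to each vertex of $S$. Every maximizer in the enlarged graph contains all these cliques. Its maximum is therefore the constrained maximum plus a constant times $|S|$, and [1] applies to it.

The argument of Lemma 2(a) shows that $D$ is nondecreasing in $\theta$. So is $f(\theta)=\limsup_{\eta\to0}D(\theta,\eta)/\eta$, which lies in $[0,\theta]$ and depends only on $\theta$ and $\lambda$. For $|t|<1$ we have $\mathbb Ed_t(S)/n\to\alpha D((1+t)/\alpha,\eta)$.

Let $\varepsilon<1/2$. Subadditivity gives $\mathbb Ed_{-\varepsilon}(S)\le\eta n\,\mathbb Ed_{-\varepsilon}(v)$. Applying Lemma 2(c) to the vertices of $S$ with no other vertex of $S$ within distance $2\lceil2/\varepsilon\rceil$ gives $\mathbb Ed_{2\varepsilon}(S)\ge\eta n(\mathbb Ed_\varepsilon(v)-O_\varepsilon(\eta))$. Therefore

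$$\limsup_{n\to\infty}\mathbb E\big[d_\varepsilon(v)-d_{-\varepsilon}(v)\big]\le\alpha f\Big(\frac{1+2\varepsilon}\alpha\Big)-\alpha f\Big(\frac{1-\varepsilon}\alpha\Big).$$

The right side tends to zero with $\varepsilon$, unless $1/\alpha$ is one of the countably many jumps of $f$. Theorem 2 and Markov's inequality finish the proof. ∎

Now choose $s_2$ so that $G_2$ has edge probabilities $a'\log n/n$ and $b'\log n/n$, with $\sqrt{a'}-\sqrt{b'}>\sqrt C$. By [10], its communities are exactly recoverable.

- For $\alpha=1$, all but $o(n)$ users keep $(1-o(1))\log_2n$ bits if and only if $\lambda\le1$.
- For $\alpha<1$, this holds when $\alpha\theta^*(\lambda)<1$ and fails when $\alpha\theta^*(\lambda)>1$.

The second boundary has the same form as the partial recovery threshold of [6]. Below it, (1) shows that even a list of $n^{1-\varepsilon}$ candidates misses almost every user. This safe region is smaller than the one in [5], since here $s_1$ is of order $1/\log n$. In exchange, it protects almost all users rather than a vanishing fraction.

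## 7. Sublinear Communities

Let $C=n^{\beta+o(1)}$ with $0<\beta<1$, and let $p=a\log n/n$ and $q=b\log n/n$ with $a,b>0$. For fixed sampling rates, [5, Theorem 4] gives the lower bound $1-\beta-\tau$ on the uncertainty of isolated users. Theorem 3 shows that $(1-\beta-\tau)_+$ is the exact value.

For bounded intersection degrees, the labels have a larger effect. The label of every user in a component reduces the anonymity of all the others.

**Corollary 4.** *Suppose that $s_1s_2=O(1/\log n)$, and let $k(v)$ be the size of the component of $v$ in $H$. Then*

$$h(v)-\big(1-\beta k(v)\big)_+\to0\quad\text{in probability}.$$

*Proof.* Let $|t|\le\beta/2$, and let $X$ be the component of $v$. For large $n$, adding to a set a vertex adjacent to it lowers $\delta_t$ by at least $\beta/3$. So $X$ minimizes $\delta_t$ among its nonempty subsets. Since $\delta_t$ is additive over components, $d_t(v)=(\delta_t(X))_+$.

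If $k(v)\ge1+3/\beta$, then $\delta_t(X)\le1-(k(v)-1)\beta/3\le0$, and also $(1-\beta k(v))_+=0$. The probability that $X$ is smaller than this and contains a cycle is $o(1)$. For a smaller tree, $\delta_t(X)=1-(\beta-t)k(v)+o(1)$. Apply Theorem 2 and let $\varepsilon\to0$. ∎

## 8. Conclusion

The function $d$ gives the uncertainty of every group of users, up to $O(n+\mathbb E|H|)$ bits. For bounded intersection degrees it also gives the uncertainty of almost every individual. For growing degrees, the bounds of [5] are the degree-zero case of an exact formula.

Three limitations remain. First, Theorem 2 does not determine $h(v)$ at a jump of $t\mapsto d_t(v)$; by Corollary 3(c), such jumps occur for at most countably many $\alpha$ in the model of Section 6. Second, the upper bounds use the community labels, while the lower bounds on list length also apply to attackers who lack them. Third, the attacks are not efficient, so a polynomial-time attacker may face more uncertainty than we have computed.

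## References

[1] V. Anantharam and J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26, 2016.

[2] B. Bollobás, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31, 2007.

[3] D. Cullina and N. Kiyavash. Improved achievability and converse bounds for Erdős–Rényi graph matching. arXiv:1602.01042, 2016.

[4] D. Cullina, N. Kiyavash, P. Mittal and H. V. Poor. Partial recovery of Erdős–Rényi graph alignment via $k$-core alignment. arXiv:1809.03553, 2018.

[5] D. Cullina, K. Singhal, N. Kiyavash and P. Mittal. On the simultaneous preservation of privacy and community structure in anonymized networks. arXiv:1603.08028, 2016.

[6] J. Ding and H. Du. Matching recovery threshold for correlated random graphs. *Ann. Statist.* 51, 2023.

[7] H. Du. Optimal recovery of correlated Erdős–Rényi graphs. arXiv:2502.12077, 2025.

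[8] L. Ganassali, L. Massoulié and M. Lelarge. Impossibility of partial recovery in the graph alignment problem. *COLT*, 2021.

[9] J. Gaudio, M. Z. Rácz and A. Sridhar. Exact community recovery in correlated stochastic block models. arXiv:2203.15736, 2022.

[10] B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Inform. Theory* 62, 2016.

[11] E. Hrushovski. A new strongly minimal set. *Ann. Pure Appl. Logic* 62, 1993.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[13] M. Z. Rácz and A. Sridhar. Correlated stochastic block models: exact graph matching with applications to recovering communities. arXiv:2107.06767, 2021.

[14] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.* 1, 1988.

[15] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.

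[16] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68, 2022.

[17] J. Yang and H. W. Chung. Graph matching in correlated stochastic block models for improved graph clustering. arXiv:2309.05182, 2023.
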